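# An exact stepsize threshold for the accelerated double proximal gradient method with variable stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial double proximal gradient method, which takes two forward-backward steps after each extrapolation. The objective is a sum $p+q$ of convex functions on a real Hilbert space, $\nabla p$ is $L$-Lipschitz, and a minimizer exists. The stepsizes vary and are bounded away from zero. The inertia is Nesterov's, adapted to the stepsizes in the standard way. We prove weak convergence and an $O(1/n^2)$ rate whenever the stepsizes are at most $3/(2L)$. For every larger bound, we construct a strongly convex problem on the real line and a two-valued stepsize sequence for which the method diverges exponentially. With $k$ steps per extrapolation the threshold is $h_k/L$, where $h_k=2-1/k$ for $k=2,3,4$, $h_k<2-1/k$ for $k\ge5$, and $h_k=2-(\ln(2k)+o(1))/(2k)$ as $k\to\infty$. Sharpness for constant stepsizes is not claimed.

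*Keywords:* Minimization problem, proximal method, inertial method, stepsize threshold, counterexample.

*2010 MSC:* 65K05, 90C25, 90C30.

## 1. Introduction

Many models in imaging and data classification lead to the problem
$$\min_{a\in\mathcal H}F(a),\qquad F=p+q. \tag{1.1}$$
Here $\mathcal H$ is a real Hilbert space, $p$ is convex with an $L$-Lipschitz gradient, and $q$ is proper, convex and lower semicontinuous. The forward-backward method iterates the map
$$T_\lambda=\operatorname{prox}_{\lambda q}\circ(I-\lambda\nabla p)$$
and allows any stepsize $\lambda<2/L$. Its acceleration by Beck and Teboulle [2] uses $\lambda\le1/L$. The following version for variable stepsizes is due to Scheinberg, Goldfarb and Bai [12]; see also [5].

**Method 1.1. FISTA with variable stepsizes.** Let $a_0=a_1\in\mathcal H$, $s_1=1$, $\theta_1=0$ and
$$s_n=\frac{1+\sqrt{1+4(\lambda_{n-1}/\lambda_n)s_{n-1}^2}}2,\qquad \theta_n=\frac{s_{n-1}-1}{s_n}\qquad(n\ge2). \tag{1.2}$$
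Compute $a_{n+1}=T_{\lambda_n}(a_n+\theta_n(a_n-a_{n-1}))$.

For arbitrary stepsizes in $(0,1/L]$, its error is $O((\sum_{i\le n}\sqrt{\lambda_i})^{-2})$.

Building on [3, 9], Kesornprom and Cholamjiak [10] took two steps after each extrapolation.

**Method 1.2. The inertial double proximal forward-backward method (IDFB).** Let $a_0=a_1\in\mathcal H$ and $0<\mu<1$. Compute
$$b_n=a_n+\theta_n(a_n-a_{n-1}),\qquad c_n=T_{\lambda_n}b_n,\qquad a_{n+1}=T_{\lambda_n}c_n,$$
where $\lambda_n$ is reduced by backtracking until
$$\begin{aligned}&\lambda_n\big(\langle\nabla p(a_{n+1})-\nabla p(c_n),a_{n+1}-c_n\rangle+\langle\nabla p(c_n)-\nabla p(b_n),c_n-b_n\rangle\big)\\&\qquad\le\tfrac{\mu^2+1}4\|a_{n+1}-c_n\|^2+\tfrac\mu{\mu+1}\|c_n-b_n\|^2 .\end{aligned}$$

They proved weak convergence when $\sum\theta_n<\infty$ and $\inf\lambda_n>0$. Summability excludes Nesterov's inertia, and on $p(a)=L\|a\|^2/2$ the test accepts only stepsizes below $1/(2L)$ at nonoptimal points. We ask how long the stepsizes of the double method can be under the full inertia (1.2).

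The answer is exactly $3/(2L)$. Thus the double method is accelerated even at constant stepsizes where FISTA diverges on a quadratic. More generally, suppose that $k$ steps follow each extrapolation. Let $h_k/L$ be the supremum of the upper bounds that guarantee convergence for all stepsize sequences bounded away from zero. We prove
$$h_2=\frac32,\qquad h_3=\frac53,\qquad h_4=\frac74,\qquad h_k=2-\frac{\ln(2k)+o(1)}{2k}\quad(k\to\infty).$$
The pattern $2-1/k$ fails for every $k\ge5$.

The closest work on the double iteration is that of Iutzeler and Malick [7], who call it alternated inertia and treat inertia close to $1$ with stepsizes up to $1/L$. Without inertia and with $q=0$, the bound $3/(2L)$ occurs in the tight analysis of Teboulle and Vaisbourd [15]. The scale $(\ln k)/(2k)$ occurs in the best constant stepsize for $k$ gradient steps, conjectured in [6] and established in [11]. Those three papers compare the last iterate with a minimizer. For acceleration we need a comparison with an arbitrary point that also keeps the final distance to that point.

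To obtain it, we combine the suffix averaging idea of Shamir and Zhang [13] with the variance of the gradients along the steps. The use of weighted sums of interpolation inequalities follows performance estimation [6, 14]. For the examples, we turn a single violation of the comparison into exponential divergence. Finally, we show that the same divergence occurs in a classification problem.

## 2. Preliminaries

We use the following standard facts [1].

- For all $x,y\in\mathcal H$,
$$p(x)\ge p(y)+\langle\nabla p(y),x-y\rangle+\frac1{2L}\|\nabla p(x)-\nabla p(y)\|^2. \tag{2.1}$$
- For all $x\in\mathcal H$ and $\lambda>0$,
$$\frac{x-T_\lambda x}\lambda-\nabla p(x)\in\partial q(T_\lambda x). \tag{2.2}$$
- The operator $\partial q$ is monotone, and $T_\lambda$ is nonexpansive for $0<\lambda\le2/L$.

**Definition 2.1.** A number $h>0$ is *$k$-admissible* if, for every problem (1.1) and every $\lambda\in(0,h/L]$,
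$$\|T_\lambda^kb-z\|^2+2k\lambda\big(F(T_\lambda^kb)-F(z)\big)\le\|b-z\|^2\qquad(b\in\mathcal H,\ z\in\operatorname{dom}q). \tag{2.3}$$

The basic inequality of [2] says that $1$ is $1$-admissible. To check admissibility, it suffices to take $L=1$ and $\lambda=h$. Indeed, multiplying $p$ and $q$ by $\lambda/h$ makes the gradient $1$-Lipschitz, turns $T_\lambda$ into $T_h$, and preserves (2.3).

## 3. Main results

### 3.1. An accelerated method with $k$ proximal gradient steps

**Method 3.1.**

**Initialization:** Choose $k\ge2$, $a_0=a_1\in\mathcal H$ and stepsizes $\lambda_n>0$. Define $\theta_n$ by (1.2).

**Iterative step:** For $n\ge1$, carry out the following two steps.

**Step 1.** Set $b_n=a_n+\theta_n(a_n-a_{n-1})$.

**Step 2.** Set $a_{n+1}=T_{\lambda_n}^kb_n$.

For $k=2$ this is the iteration of Method 1.2, with prescribed stepsizes and the inertia (1.2).

### 3.2. Convergence theorems

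Our assumptions are as follows.

(A1) $\Omega=\operatorname{argmin}F$ is nonempty. We write $F^*=\min F$.

(A2) $p:\mathcal H\to\mathbb R$ is convex, and $q$ is proper, convex and lower semicontinuous.

(A3) $p$ is differentiable and $\nabla p$ is $L$-Lipschitz.

In Lemmas 3.1–3.3 we take $L=1$, fix $b\in\mathcal H$, and put
$$x_i=T_h^ib,\qquad g_i=\nabla p(x_i),\qquad u_i=\frac{x_i-x_{i+1}}h,\qquad d_i=g_i-g_{i+1}.$$
For $0\le i<k$, define
$$\varphi_i=p(x_i)-h\langle g_i,u_i\rangle+q(x_{i+1})-F(x_k),$$
$$V_i=\min_{g\in\mathcal H}\frac12\sum_{j=i}^{k-1}\|g_j-g\|^2,\qquad B_i=V_i+\sum_{j=i}^{k-1}\Big(\varphi_j+\frac h2\|u_j\|^2\Big).$$
Set $\varphi_k=V_k=0$. For $0\le i<j\le k$, let
$$R_{ij}=\frac12\|g_i-g_j\|^2-h\langle g_i-g_j,u_i\rangle+
\begin{cases}h\langle u_j,u_{i+1}+\dots+u_j\rangle,&j<k,\\ h\langle u_{k-1}-d_{k-1},u_{i+1}+\dots+u_{k-1}\rangle,&j=k.\end{cases}$$
Empty sums are zero.

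**Lemma 3.1.**

(i) *If $B_0\ge0$, then (2.3) holds for this $b$, for $\lambda=h$ and for every $z\in\operatorname{dom}q$.*

(ii) *We have $\varphi_i-\varphi_j\ge R_{ij}$ for $i<j$. In particular, $\varphi_{k-1}\ge-\frac{h^2}2\|u_{k-1}\|^2$.*

(iii) *For $i\le k-2$, we have $M_i:=\langle u_i-d_i-u_{i+1},u_{i+1}\rangle\ge0$.*

(iv) *For $i\le k-2$, put $N=k-i$ and $e_i=g_i-\frac1{N-1}\sum_{j=i+1}^{k-1}g_j$. Then*
$$B_i-\frac N{N-1}B_{i+1}\ge\frac h{2(N-1)}\Big\|\sum_{j=i+1}^{k-1}u_j\Big\|^2+\frac h2\|u_i\|^2-h\langle e_i,u_i\rangle+\frac12\Big(2-\frac1N\Big)\|e_i\|^2. \tag{3.1}$$

*Proof.* By (2.2), $u_j-g_j\in\partial q(x_{j+1})$. Monotonicity of $\partial q$ gives (iii). Adding the subgradient inequality to (2.1), we obtain, for $j<k$,
$$p(x)+q(y)-F(x_k)\ge\varphi_j+\langle g_j,x-y\rangle+\langle u_j,y-x_{j+1}\rangle+\frac12\|\nabla p(x)-g_j\|^2. \tag{3.2}$$
Take $x=y=z$ and use
$$\langle u_j,z-x_{j+1}\rangle=\frac{\|x_{j+1}-z\|^2-\|x_j-z\|^2}{2h}+\frac h2\|u_j\|^2.$$
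Summation over $j$ yields
$$k\big(F(z)-F(x_k)\big)\ge B_0+\frac{\|x_k-z\|^2-\|x_0-z\|^2}{2h},$$
which proves (i).

For $j<k$, assertion (ii) is (3.2) with $x=x_i$ and $y=x_{i+1}$. For $j=k$, apply (2.1) to $(x_i,x_k)$ and add
$$q(x_{i+1})\ge q(x_k)+\langle u_{k-1}-g_{k-1},x_{i+1}-x_k\rangle.$$
The bound on $\varphi_{k-1}$ follows by minimizing $R_{k-1,k}$ over $d_{k-1}$.

For (iv), average (ii) over $j=i+1,\dots,k-1$. Since
$$\frac12\sum_{j=i+1}^{k-1}\|g_i-g_j\|^2=\frac{N-1}2\|e_i\|^2+V_{i+1},$$
we get
$$\varphi_i\ge\frac{B_{i+1}}{N-1}+\frac h{2(N-1)}\Big\|\sum_{j=i+1}^{k-1}u_j\Big\|^2-h\langle e_i,u_i\rangle+\frac12\|e_i\|^2.$$
Substitute this into $B_i-B_{i+1}=\varphi_i+\frac h2\|u_i\|^2+V_i-V_{i+1}$ and use $V_i-V_{i+1}=\frac{N-1}{2N}\|e_i\|^2$. □

**Lemma 3.2.** *For $k=2,3,4$, the number $h=2-1/k$ is $k$-admissible.*

*Proof.* We show that $B_0\ge0$. For this $h$, inequality (3.1) with $i=0$ reads
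$$B_0\ge\frac k{k-1}B_1+\frac h{2(k-1)}\|u_1+\dots+u_{k-1}\|^2+\frac h2\|u_0-e_0\|^2. \tag{3.3}$$

*Case $k=2$.* Lemma 3.1(ii) gives $B_1\ge-\frac38\|u_1\|^2$. The second term of (3.3) is $\frac34\|u_1\|^2$, so $B_0\ge0$.

In the other two cases we also use the last term of (3.3). For $\beta\ge0$, Young's inequality and $M_0\ge0$ give
$$\frac h2\|u_0-e_0\|^2\ge\beta\langle u_0-e_0,u_1\rangle-\frac{\beta^2}{2h}\|u_1\|^2\ge\Big(\beta-\frac{\beta^2}{2h}\Big)\|u_1\|^2-\beta\langle e_0-d_0,u_1\rangle. \tag{3.4}$$

*Case $k=3$.* Here $e_0-d_0=d_1/2$ and $V_1=\|d_1\|^2/4$. From $\varphi_1+\varphi_2\ge R_{12}-h^2\|u_2\|^2$ we obtain
$$B_1\ge\tfrac56\|u_1\|^2-\tfrac53\langle d_1,u_1\rangle+\tfrac34\|d_1\|^2-\tfrac5{18}\|u_2\|^2.$$
Insert this in (3.3), use (3.4) with $\beta=1/3$, and subtract $\frac32M_1\ge0$ from the right side. The result is
$$\begin{aligned}B_0&\ge\tfrac{59}{30}\|u_1\|^2-\tfrac23\langle u_1,u_2\rangle+\tfrac32\|u_2\|^2-\tfrac83\langle d_1,u_1\rangle+\tfrac32\langle d_1,u_2\rangle+\tfrac98\|d_1\|^2\\&=\tfrac32\big\|u_2-\tfrac29u_1+\tfrac12d_1\big\|^2+\tfrac34\big\|d_1-\tfrac{14}9u_1\big\|^2+\tfrac7{90}\|u_1\|^2\ge0.\end{aligned}$$

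*Case $k=4$.* Here
$$e_0-d_0=\tfrac13(2d_1+d_2),\qquad V_1=\tfrac13\big(\|d_1\|^2+\langle d_1,d_2\rangle+\|d_2\|^2\big).$$
Lemma 3.1(ii) gives $2(\varphi_1+\varphi_2+\varphi_3)\ge R_{12}+R_{14}+3R_{23}+5R_{34}$. Hence (3.3), and (3.4) with $\beta=1/2$, imply
$$\begin{aligned}\tfrac32B_0\ge{}&R_{12}+R_{14}+3R_{23}+5R_{34}+2V_1+\tfrac74\sum_{j=1}^3\|u_j\|^2+\tfrac7{16}\|u_1+u_2+u_3\|^2\\&+\tfrac9{14}\|u_1\|^2-\tfrac14\langle2d_1+d_2,u_1\rangle-M_1-2M_2.\end{aligned}$$
Multiply by $48$ and expand in $(\zeta_1,\dots,\zeta_6)=(u_1,u_2,u_3,d_1,d_2,d_3)$. This gives
$$72B_0\ge\tfrac67\|u_1\|^2+\sum_{i,j}Q_{ij}\langle\zeta_i,\zeta_j\rangle,$$
where
$$Q=\begin{pmatrix}135&-3&21&-96&-48&-42\\-3&237&15&24&-126&-42\\21&15&537&0&48&-252\\-96&24&0&80&40&24\\-48&-126&48&40&128&24\\-42&-42&-252&24&24&144\end{pmatrix}.$$
Symmetric elimination from the last variable to the first has pivots
$$144,\quad124,\quad\frac{2032}{31},\quad\frac{3408}{127},\quad\frac{2814}{71},\quad\frac{178245}{60032}.$$
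Thus $Q$ is positive definite and $B_0\ge0$. □

**Lemma 3.3.** *Fix $r>0$. For all sufficiently large $k$, the number $h=2-\varepsilon$ with $\varepsilon=(\ln(2k)+r)/(2k)$ is $k$-admissible.*

*Proof.* We combine the suffix inequality (3.1) with the inequalities between consecutive steps, giving the latter exponentially growing weights. Throughout, $N=k-i$.

*Step 1: a bound for general weights.* Let $0=y_0<y_1<\dots<y_k=k$ have nondecreasing increments $\delta_i=y_{i+1}-y_i$. Put
$$\omega_i=\frac{k-y_i}{N},\qquad\nu_i=\omega_i-\delta_i,\qquad P_i=\omega_iB_i+y_i\varphi_i\qquad(i<k).$$
Since $\omega_i$ is the mean of $\delta_i,\dots,\delta_{k-1}$, we have $\nu_i\ge0$ and $\omega_0=1$. For $i\le k-2$ we also have $\omega_{i+1}=\omega_i+\nu_i/(N-1)$, and therefore
$$P_i-P_{i+1}=\nu_i\Big(B_i-\frac N{N-1}B_{i+1}\Big)+\delta_i\Big(\frac h2\|u_i\|^2+V_i-V_{i+1}\Big)+y_{i+1}(\varphi_i-\varphi_{i+1}). \tag{3.5}$$
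Moreover, $P_0=B_0$ and
$$P_{k-1}=k\varphi_{k-1}+\frac h2\delta_{k-1}\|u_{k-1}\|^2\ge\frac h2(\delta_{k-1}-kh)\|u_{k-1}\|^2.$$

We bound the terms of (3.5). Dropping the first square in (3.1) and minimizing over $e_i$ gives
$$B_i-\frac N{N-1}B_{i+1}\ge\frac h2\Big(1-\frac h{2-1/N}\Big)\|u_i\|^2\ge\frac h2\Big(\frac\varepsilon2-\frac1N\Big)\|u_i\|^2.$$
The definition of $V_i$ gives $V_i\ge V_{i+1}$, $V_i-V_{i+2}\ge\|d_i\|^2/4$ and $V_{k-1}=V_k=0$. As $\delta_i$ is nondecreasing,
$$\sum_{i=0}^{k-2}\delta_i(V_i-V_{i+1})\ge\sum_{i=0}^{k-2}\frac{\delta_i}2(V_i-V_{i+2})\ge\sum_{i=0}^{k-2}\frac{\delta_i}8\|d_i\|^2.$$
Finally, Lemma 3.1(ii) gives
$$\varphi_i-\varphi_{i+1}\ge h\|u_{i+1}\|^2-h\langle d_i,u_i\rangle+\tfrac12\|d_i\|^2.$$

Sum (3.5) and minimize over each $d_i$. We obtain
$$\frac2hB_0\ge\sum_{i=0}^{k-2}\Gamma_i\|u_i\|^2+(\varepsilon k-\delta_{k-1})\|u_{k-1}\|^2, \tag{3.6}$$
where
$$\begin{aligned}\Gamma_i&=\nu_i\Big(\frac\varepsilon2-\frac1N\Big)+2y_{i+1}-\delta_i-\frac{hy_{i+1}^2}{y_{i+1}+\delta_i/4}\\&\ge\nu_i\Big(\frac\varepsilon2-\frac1N\Big)+\varepsilon y_{i+1}-\frac{\delta_i}2\Big(1+\frac\varepsilon2+\frac{\delta_i}{4y_{i+1}}\Big).\end{aligned} \tag{3.7}$$
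The last inequality uses $(1+t)^{-1}\le1-t+t^2$ for $t\ge0$.

*Step 2: choice of weights.* Let
$$\beta=\frac{\ln(2k)+r/2}k,\qquad\psi_i=\sum_{j=0}^{i-1}\frac{j+1}{j+2},\qquad y_i=\alpha(e^{\beta\psi_i}-1),$$
with $\alpha$ chosen so that $y_k=k$. The sequence $y_i$ is increasing and convex. Uniformly for $i\le k$, we have $i/2\le\psi_i=i-O(\ln k)$. Consequently $\alpha\to\frac12e^{-r/2}<\frac12$ as $k\to\infty$. Also
$$\delta_i\le\beta\,\frac{i+1}{i+2}\,(y_{i+1}+\alpha),\qquad\frac{\delta_i}{y_{i+1}}\le\beta\Big(1+\frac1{\beta\psi_{i+1}}\Big)\le\beta+\frac2{i+1}.$$
Since $\beta\le2\varepsilon$, the last parenthesis in (3.7) is at most $(1+\varepsilon)\frac{i+2}{i+1}$. For large $k$ we have $\beta(1+\varepsilon)/2\le\varepsilon-r/(5k)$. Hence
$$\Gamma_i\ge\nu_i\Big(\frac\varepsilon2-\frac1N\Big)-\varepsilon\alpha+\frac r{5k}y_{i+1}. \tag{3.8}$$

*Step 3: positivity.* All estimates below are uniform in $i$.

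If $i\le k/2$, then $\delta_i=O(\beta\sqrt k)=o(1)$ and $\omega_i\ge1$, so $\nu_i\ge1-o(1)$. Also $1/N=o(\varepsilon)$. By (3.8),
$$\Gamma_i\ge\varepsilon\big(\tfrac12-\alpha-o(1)\big)\ge0.$$

If $k/2<i\le k-2$, then $y_{i+1}$ is at least a constant multiple of $\sqrt k$, so $\varepsilon\alpha=o(y_{i+1}/k)$. The first term of (3.8) is nonnegative unless $N<2/\varepsilon$. In that case $y_{i+1}+\alpha\ge ke^{-4}$. The formula
$$\delta_j=(y_j+\alpha)\big(e^{\beta(j+1)/(j+2)}-1\big)$$
gives $\delta_{j+1}-\delta_j=O(\beta^2k)$ for $j\ge k/2$. Therefore
$$\frac{\nu_i}N\le\frac{\delta_{k-1}-\delta_i}N=O(\beta^2k)=o(1)=o(y_{i+1}/k).$$
Thus $\Gamma_i\ge ry_{i+1}/(6k)$ throughout $k/2<i\le k-2$.

All $\Gamma_i$ are therefore nonnegative. Those with $N<2/\varepsilon$ sum to at least a constant multiple of $k/\ln k$, whereas $\delta_{k-1}=O(\ln k)$. Nonexpansiveness of $T_h$ gives $\|u_i\|\ge\|u_{k-1}\|$. So (3.6) yields $B_0\ge0$ for large $k$. □

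Once admissibility is known, the rate follows by the argument of [2, 12]. For weak convergence we use the argument of Jang and Ryu [8] and of Boţ, Fadili and Nguyen [4].

**Theorem 3.1.** *Assume (A1)–(A3). Let $h$ be $k$-admissible and $0<\lambda_n\le h/L$. Then Method 3.1 satisfies*
$$F(a_{n+1})-F^*\le\frac{2\operatorname{dist}(a_1,\Omega)^2}{k\big(\sum_{i=1}^n\sqrt{\lambda_i}\big)^2}. \tag{3.9}$$
*If $\sum\sqrt{\lambda_n}=\infty$, then $\{a_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Put $A_0=0$ and $A_n=\lambda_ns_n^2$. By (1.2), $A_n-A_{n-1}=\lambda_ns_n$, so
$$\tfrac12\sqrt{\lambda_n}\le\sqrt{A_n}-\sqrt{A_{n-1}}\le\sqrt{\lambda_n}. \tag{3.10}$$
Let $w_1=a_1$ and $w_{n+1}=a_n+s_n(a_{n+1}-a_n)$. For $a^*\in\Omega$, take $z=(1-1/s_n)a_n+a^*/s_n$. Then
$$s_n(b_n-z)=w_n-a^*,\qquad s_n(a_{n+1}-z)=w_{n+1}-a^*.$$
Multiply (2.3), with $b=b_n$, by $s_n^2$ and use the convexity of $F$. It follows that
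$$\mathcal E_n(a^*)=2kA_n\big(F(a_{n+1})-F^*\big)+\|w_{n+1}-a^*\|^2$$
is nonincreasing and at most $\|a_1-a^*\|^2$. Together with (3.10), this proves (3.9).

Suppose that $\sum\sqrt{\lambda_n}=\infty$, so that $A_n\to\infty$. We have
$$a_{n+1}=\frac1{A_n}\sum_{i=1}^n(A_i-A_{i-1})w_{i+1}. \tag{3.11}$$
Thus $\{a_n\}$ is bounded. By (3.9) and weak lower semicontinuity, its weak cluster points lie in $\Omega$. Let $a',a''$ be two of them. Since $\mathcal E_n(a')-\mathcal E_n(a'')$ converges, so does $\langle w_n,a'-a''\rangle$. By (3.11), $\langle a_n,a'-a''\rangle$ converges too. Its limits along the two subsequences differ by $\|a'-a''\|^2$, so $a'=a''$. □

### 3.3. Divergence theorems

For $0\le m\le1$, consider the function on $\mathbb R$
$$p_m(a)=\frac12\max\{a,0\}^2+\frac m2\min\{a,0\}^2.$$
It is $m$-strongly convex and its derivative is $1$-Lipschitz. Here $q=0$.

The idea is that short steps follow a conservative oscillator, while one long step at the right phase increases its energy.

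**Lemma 3.4.** *Let $0<m\le1$, and suppose that (2.3) fails for $F=p_m$, $\lambda=h$ and some $b,z\in\mathbb R$. Then there is $\eta\in(0,h)$ with the following property. For every $a_1\ne0$, some sequence $\lambda_n\in\{\eta,h\}$ makes Method 3.1 satisfy $\limsup_n|a_n|^{1/n}>1$.*

*Proof.* For $\xi=(a,v)\in\mathbb R^2$, define $E(\xi)=p_m(a)+v^2/2$ and
$$S_\lambda\xi=\Big(a^+,\frac{a^+-a}{\sqrt{k\lambda}}\Big),\qquad a^+=T_\lambda^k\big(a+\sqrt{k\lambda}\,v\big).$$
Each $S_\lambda$ is Lipschitz and positively homogeneous. The failure of (2.3) says exactly that $E(S_h\xi^*)>E(\xi^*)$ for $\xi^*=(z,(b-z)/\sqrt{kh})$. In particular $\xi^*\ne0$. After scaling, we may assume that $E(\xi^*)=1$ and $E(S_h\xi^*)=1+3\delta$ with $\delta>0$.

*Step 1: reaching the right phase.* The vector field $X(a,v)=(v,-p_m'(a))$ is Lipschitz. The curve $\Sigma=\{E=1\}$ consists of two half-ellipses and is a single orbit of $X$, with period $\Pi=\pi+\pi/\sqrt m$.

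Put $\sigma=\sqrt{k\eta}$. As $\eta\to0$, we have $T_\eta^kx=x-\sigma^2p_m'(x)+O(\sigma^4|x|)$. Hence
$$S_\eta\xi=\xi+\sigma X(\xi)+O(\sigma^2|\xi|).$$
By the usual error bound for Euler's method, $S_\eta^j\xi$ is within $O(\sigma)$ of the flow at time $j\sigma$, uniformly for $\xi\in\Sigma$ and $j\sigma\le\Pi$.

Fix a sufficiently small $\eta<\min\{1,h\}$ and put $J=\lfloor\Pi/\sigma\rfloor$. Then each $\xi\in\Sigma$ has an integer $j(\xi)\in[0,J]$ with
$$E\big(S_hS_\eta^{j(\xi)}\xi\big)\ge1+2\delta.$$

*Step 2: allowing errors.* A *round* from $\zeta_0\ne0$ consists of $j=j(\zeta_0/\sqrt{E(\zeta_0)})$ steps with stepsize $\eta$, followed by one with stepsize $h$. Suppose that its states satisfy
$$|\zeta_{i+1}-S_\lambda\zeta_i|\le\rho\,(|\zeta_i|+|\zeta_0|) \tag{3.12}$$
at each step, where $\lambda$ is the stepsize of that step. The maps are Lipschitz and $j\le J$, so the endpoint differs from $S_hS_\eta^j\zeta_0$ by $O(\rho|\zeta_0|)$. We can therefore fix $\rho>0$, independent of $\zeta_0$, such that (3.12) implies
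$$E(\zeta_{j+1})\ge(1+\delta)E(\zeta_0). \tag{3.13}$$

*Step 3: the actual iteration.* For $n\ge2$, put $v_n=(a_n-a_{n-1})/\sqrt{k\lambda_{n-1}}$ and $\xi_n=(a_n,v_n)$. With $A_n=\lambda_ns_n^2$, Method 3.1 reads
$$\xi_{n+1}=S_{\lambda_n}(a_n,\kappa_nv_n),\qquad\kappa_n=\frac{\sqrt{A_{n-1}}-\sqrt{\lambda_{n-1}}}{\sqrt{A_n}}.$$
Inequality (3.10) uses only (1.2). It gives $0\le1-\kappa_n\le4\sqrt{h/\eta}/n$ for every sequence in $\{\eta,h\}$. Hence there is $n_0\ge3$, independent of the sequence, such that (3.12) holds at all steps $n\ge n_0$.

Take $\lambda_n=\eta$ for $n<n_0$. We check that $\xi_{n_0}\ne0$. The map $T_\eta$ vanishes only at zero and $\theta_1=\theta_2=0$, so $a_3\ne0$. For $3\le n<n_0$ we have $\theta_n>0$. Thus $a_{n+1}=a_n=0$ would imply $b_n=0$ and then $a_{n-1}=0$. The claim follows by induction.

From $n_0$ on, choose the stepsizes by running successive rounds. After $\ell$ rounds we have $n\le n_0+\ell(J+1)$, and (3.13) gives
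$$E(\xi_n)\ge(1+\delta)^\ell E(\xi_{n_0}).$$
Since $E(\xi_n)$ is at most a constant multiple of $a_n^2+a_{n-1}^2$, the lemma follows. □

**Theorem 3.2.** *Let $k\ge2$ and $h>1$. Suppose that*
$$h>2-\frac1k\qquad\text{or}\qquad(kh+1)(h-1)^{2k}>1.$$
*Then there are $m\in(0,1]$ and $\eta\in(0,h)$ with the following property. For $F=p_m$ and every $a_1\ne0$, some sequence $\lambda_n\in\{\eta,h\}$ makes Method 3.1 satisfy $\limsup_n|a_n|^{1/n}>1$.*

*Proof.* In the first case take $b=1$ and $z=1/k$. For $m=0$ we have $T_h^kb=1-h$, and the left side of (2.3) exceeds the right side by
$$\Big(1-h-\frac1k\Big)^2-\frac hk-\Big(1-\frac1k\Big)^2=h\Big(h-2+\frac1k\Big)>0.$$
By continuity, (2.3) fails for all sufficiently small $m>0$.

In the second case take $m=1$, $b=1$ and $z=0$. The two sides of (2.3) are then $(kh+1)(h-1)^{2k}$ and $1$. Lemma 3.4 applies in both cases. □

Let $h_k$ be the supremum of all $h$ for which Method 3.1 converges weakly to a solution for every problem satisfying (A1)–(A3), every starting point, and every sequence with $0<\inf\lambda_n\le\sup\lambda_n\le h/L$.

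**Theorem 3.3.**

(i) *For $k=2,3,4$, we have $h_k=2-1/k$. Weak convergence and (3.9) hold at this endpoint.*

(ii) *For $k\ge5$, we have $h_k<2-1/k$.*

(iii) *As $k\to\infty$,*
$$h_k=2-\frac{\ln(2k)+o(1)}{2k}.$$

*Proof.* Assertion (i) follows from Lemma 3.2 and Theorems 3.1 and 3.2.

At $h=2-1/k$ with $k\ge5$,
$$(kh+1)(h-1)^{2k}=2k(1-1/k)^{2k}\ge10(4/5)^{10}>1.$$
The strict inequality persists for slightly smaller $h$, so Theorem 3.2 gives (ii).

For (iii), fix $r>0$. Lemma 3.3 and Theorem 3.1 give $h_k\ge2-(\ln(2k)+r)/(2k)$ for large $k$. At $h=2-(\ln(2k)-r)/(2k)$, we have $(kh+1)(h-1)^{2k}\to e^r>1$. Theorem 3.2 then gives $h_k\le h$ for large $k$. Since $r$ is arbitrary, (iii) follows. □

## 4. Application to Data Classification

The threshold of the double method is attained by a standard classification model. Take two training samples with scalar features $1$ and $\sqrt m$ and labels $-1$ and $+1$. The squared hinge loss and the $\ell_1$ penalty are
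$$p(a)=\frac12\max\{1+a,0\}^2+\frac12\max\{1-\sqrt m\,a,0\}^2,\qquad q(a)=\tau|a|. \tag{4.1}$$
Assumptions (A1)–(A3) hold with $L=1+m$.

**Corollary 4.1.** *Let $k=2$, $h>3/2$ and $\tau\ge0$. There are $m>0$, a starting point, and a two-valued stepsize sequence in $(0,h/L]$ for which Method 3.1 applied to (4.1) satisfies $\limsup_n|a_n|^{1/n}>1$.*

*Proof.* Choose $h'\in(3/2,h)$. Take $m\in(0,1]$ so small that $h'(1+m)\le h$ and (2.3) fails for $p_m$ at stepsize $h'$. Let $\eta$, $\rho$ and $n_0$ be as in the proof of Lemma 3.4, applied with $h'$.

Since $|p'-p_m'|\le2$, the forward-backward map of (4.1) differs from that of $p_m$ by at most $\lambda(2+\tau)$. Hence, for stepsizes in $\{\eta,h'\}$, the states of the new iteration satisfy
$$|\xi_{n+1}-S_{\lambda_n}\xi_n|\le\rho|\xi_n|+C\qquad(n\ge n_0),$$
where $C$ does not depend on the starting point.

Use the stepsize $\eta$ before $n_0$. As $a_1\to+\infty$, homogeneity gives $\xi_{n_0}=a_1\zeta+O(1)$, where $\zeta\ne0$ is the corresponding state for $p_m$ started at $1$. For large $a_1$, every state $\xi$ with $E(\xi)\ge E(\xi_{n_0})$ therefore has $\rho|\xi|\ge C$. By induction, (3.12) and (3.13) hold in every round, and exponential divergence follows as before. □

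## 5. Discussion

At the constant stepsize $3/(2L)$, the double method satisfies
$$F(a_{n+1})-F^*\le\frac{2L\operatorname{dist}(a_1,\Omega)^2}{3n^2}.$$
FISTA diverges at this stepsize. Indeed, on $La^2/2$ with stepsize $h/L$, the numbers $t_n=(-1)^{n-1}a_n$ satisfy
$$t_{n+1}=(h-1)\big((1+\theta_n)t_n+\theta_nt_{n-1}\big).$$
For $a_1>0$ and $h>4/3$, they are positive and unbounded. The second step thus enlarges the range of safe stepsizes. It does not improve FISTA's guarantee per gradient evaluation: after $N=2n$ evaluations our bound has the factor $8/(3N^2)$, against $2/N^2$ in [2].

Our results have three restrictions.

- We assume a Lipschitz gradient, whereas the convergence theorem of [10] assumes uniform continuity on bounded sets.
- The divergent sequences use the inertia (1.2) and prescribed stepsizes. They do not contradict [10], and they do not exclude other inertia rules or safeguards.
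- The examples need two different stepsizes. For a constant stepsize, the double method is safe up to $3/(2L)$, but we have not determined its threshold.

## 6. Conclusions

For convex problems with an $L$-Lipschitz gradient, the double proximal gradient iteration admits the inertia (1.2) together with arbitrary stepsizes that are bounded away from zero and at most $3/(2L)$. A one-dimensional example shows that this bound cannot be raised. We also found the exact thresholds for three and four steps, and their asymptotic form for many steps. The exact values for $k\ge5$ and the threshold for constant stepsizes are left open.
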